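# Boundedness of the penalty parameters when an Augmented Lagrangian method measures complementarity by products

Claude

*Autonomous unpublished manuscript*

**Abstract**

Augmented Lagrangian methods increase the penalty parameter when a measure of feasibility and complementarity does not decrease enough. Birgin, Martínez, and Prudente proposed to measure complementarity by products of multipliers and constraints, instead of minima. Suppose that the non-relaxable constraints are linear and that a run converges to a KKT pair satisfying the second-order sufficient condition, with eventually inactive safeguards and accurate subproblem solutions. With minima, the penalty parameters are then known to be bounded. We show that with products they may be unbounded, even for a quadratic problem in two variables. On the other hand, we prove boundedness along such runs, without strict complementarity or constraint qualifications, under three further hypotheses: the Hessian of the Lagrangian at the limit is positive semidefinite, the second derivatives are Lipschitz continuous, and the subproblem errors are quadratically small. None of the three can be dropped. In particular, boundedness fails for a strongly convex problem whose Hessian is Hölder continuous with every exponent smaller than one. A modified product test needs none of the three.

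**Key words:** Nonlinear Programming, Augmented Lagrangians, penalty parameters, complementarity, degenerate problems.

## 1 Introduction

A main reason for preferring an Augmented Lagrangian method to a penalty method is that the former may converge with a bounded penalty parameter. Whether it does so depends on the test that decides when the parameter is increased. In the method of Andreani, Birgin, Martínez, and Schuverdt [1], and in recent descendants such as [3], the test requires a measure of feasibility and complementarity to decrease by a fixed factor. Complementarity is measured by the minimum between a slack and a scaled multiplier.

For this test, boundedness was proved in [1] under hypotheses that include linear independence and strict complementarity. Birgin, Fernández, and Martínez [4] weakened those hypotheses, and Fernández and Solodov [9] showed that second-order sufficiency is the only regularity condition needed. Hang and Sarabi [10] extended the underlying rate estimates to piecewise linear-quadratic composite problems with polyhedral constraints.

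In their study of infeasible problems, Birgin, Martínez, and Prudente [5] replaced the minima with products. Products are less sensitive to scaling and are connected with the optimality condition of [2]. These authors showed that global convergence is preserved, and they observed no meaningful numerical difference between the two tests. It is natural to ask whether the product test also keeps the penalty parameters bounded. As far as we know, this has not been studied.

The estimates of [4, 9, 10] do not answer the question. They show that the classical measure $\sigma_k$, which is equivalent to the error, contracts at each iteration when the penalty parameter is large. Without strict complementarity, however, the product measure may be of any order between $\sigma_k^2$ and $\sigma_k$. If it keeps jumping from the first order to the second, the test keeps failing, however fast the iterates converge. Thus, the answer depends on the individual components of the error, down to terms of second order.

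In Section 2 we state the algorithm and compare the two measures along runs that converge under second-order sufficiency. In Section 3 we prove that the penalty parameters of such runs are bounded if the Hessian of the Lagrangian at the limit is positive semidefinite, the second derivatives are Lipschitz continuous, and the subproblem errors are $O(\sigma_k^2)$. For solvable convex quadratic problems, with exact subproblem solutions and eventually inactive safeguards, no second-order condition is needed. In Section 4 we show that semidefiniteness cannot be omitted, that Lipschitz continuity cannot be relaxed to Hölder continuity, and that the exponent 2 in the tolerance cannot be lowered. In Section 5 we give a product test that works under the same hypotheses as the classical test. Section 6 contains final remarks.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $v_+$ for the componentwise positive part of $v$. The tangent and normal cones to a convex set $P$ at $x$ are $T_P(x)$ and $N_P(x)$. The polar of a cone $K$ is $K^\circ$. If $K$ is a closed convex cone, $w\in N_K(d)$ means that $d\in K$, $w\in K^\circ$, and $d^Tw=0$. Given $b_k\ge0$, we write $a_k=O(b_k)$ if $\|a_k\|\le Mb_k$ for some $M$ and all large $k$. We write $a_k=o(b_k)$ if $M$ can be replaced by a sequence that tends to zero. In both cases $b_k$ may vanish.

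## 2 Conceptual Algorithm and basic estimates

Consider the problem

$$\text{Minimize } f(x)\ \text{ subject to }\ h(x)=0,\quad g(x)\le0,\quad x\in\Omega, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$, and $g:\mathbb R^n\to\mathbb R^p$ are twice continuously differentiable and $\Omega$ is a nonempty convex polyhedron. We write $c=(h,g)$ and $y=(\lambda,\mu)\in Y=\mathbb R^m\times\mathbb R^p_+$. The Lagrangian is $\mathcal L(x,y)=f(x)+y^Tc(x)$ and the Augmented Lagrangian is

$$L_\rho(x,y)=f(x)+\frac\rho2\left(\left\|h(x)+\frac\lambda\rho\right\|^2+\left\|\left(g(x)+\frac\mu\rho\right)_+\right\|^2\right).$$

Derivatives of $\mathcal L$ and $L_\rho$ are taken with respect to $x$. The following algorithm is the one introduced in [5].

**Algorithm 2.1.**

Let $\lambda_{\min}<\lambda_{\max}$, $\mu_{\max}>0$, and $B=[\lambda_{\min},\lambda_{\max}]^m\times[0,\mu_{\max}]^p$. Choose $\gamma>1$, $\tau\in(0,1)$, $\rho_1>0$, and $\bar y^1\in B$. For $k=1,2,\dots$, execute the following steps.

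**Step 1.** Compute an approximate minimizer $x^k\in\Omega$ of $L_{\rho_k}(\cdot,\bar y^k)$ on $\Omega$.

**Step 2.** Define $y^{k+1}=\left(\bar\lambda^k+\rho_kh(x^k),\ (\bar\mu^k+\rho_kg(x^k))_+\right)$.

**Step 3.** Define $V_i^k=y_i^{k+1}c_i(x^k)$ for $i=m+1,\dots,m+p$, and

$$\nu_k=\max\{\|h(x^k)\|,\|g(x^k)_+\|,\|V^k\|\}.$$

If $k=1$ or

$$\nu_k\le\tau\nu_{k-1}, \tag{2}$$

set $\rho_{k+1}=\rho_k$. Otherwise, set $\rho_{k+1}=\gamma\rho_k$.

**Step 4.** Choose $\bar y^{k+1}\in B$, with $\bar y^{k+1}=y^{k+1}$ whenever $y^{k+1}\in B$.

The sequence $\{\rho_k\}$ is bounded if (2) holds for all large $k$, and it tends to infinity otherwise. Define

$$v^k=\frac{\bar y^k-y^{k+1}}{\rho_k}=\left(-h(x^k),\ \min\left\{-g(x^k),\frac{\bar\mu^k}{\rho_k}\right\}\right),\qquad \sigma_k=\|v^k\|.$$

Up to the choice of the norm, the classical test is $\sigma_k\le\tau\sigma_{k-1}$. The quantities of Step 3 are related to $v^k$ by

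$$c_i(x^k)=-v_i^k\ \text{ for } i\le m;\qquad c_i(x^k)_+=(-v_i^k)_+\ \text{ and }\ V_i^k=-y_i^{k+1}v_i^k\ \text{ for } i>m. \tag{3}$$

Since $\nabla L_{\rho_k}(x^k,\bar y^k)=\nabla\mathcal L(x^k,y^{k+1})$, the error in the subproblem will be measured by

$$\varepsilon_k=\operatorname{dist}\left(-\nabla\mathcal L(x^k,y^{k+1}),\,N_\Omega(x^k)\right).$$

We say that $(x^*,y^*)$ is a KKT pair if $-\nabla\mathcal L(x^*,y^*)\in N_\Omega(x^*)$ and $c(x^*)\in N_Y(y^*)$. For such a pair, let $H=\nabla^2\mathcal L(x^*,y^*)$, let $A$ be the Jacobian of $c$ at $x^*$, and define

$$C=\{\xi\in T_\Omega(x^*)\mid \nabla\mathcal L(x^*,y^*)^T\xi=0\},\qquad K=\{\delta\in T_Y(y^*)\mid c(x^*)^T\delta=0\}.$$

Let $J_1$ be the set of indices such that $i\le m$ or $y_i^*>0$, and let $J_0=\{i>m\mid y_i^*=c_i(x^*)=0\}$. Strict complementarity means that $J_0=\emptyset$. Note that

$$K^\circ=\{w\mid w_i=0\text{ for }i\in J_1,\ w_i\le0\text{ for }i\in J_0\}.$$

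The next assumption describes the usual setting of boundedness theorems.

**Assumption 2.1**

*(a) The sequence $(x^k,y^k)$ converges to a KKT pair $(x^*,y^*)$, and $\bar y^k=y^k$ for $k$ large enough.*

*(b) The second-order sufficient condition holds: $\xi^TH\xi>0$ for all nonzero $\xi\in C$ such that $A\xi\in K^\circ$.*

*(c) $\varepsilon_k=o(\sigma_k)$.*

We will need a known localization property. A proper convex function is *piecewise linear-quadratic* (PLQ) if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two. We denote by $\mathcal Q$ the class of nonnegative convex PLQ functions $q$, defined on some Euclidean space, such that $q(0)=0$ and $q(tw)=t^2q(w)$ for $t>0$.

**Proposition 2.1** *Let $\varphi$ be convex PLQ and $b\in\partial\varphi(a)$. Then, there exists $q\in\mathcal Q$ such that $\operatorname{gph}\partial\varphi-(a,b)$ and $\operatorname{gph}\partial q$ coincide near the origin. If $\varphi$ is the indicator function of a polyhedron $P$, then $q$ is the indicator function of $T_P(a)\cap b^\perp$.*

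*Proof.* The graph of $\partial\varphi$ is a finite union of polyhedra [14, Proposition 12.30], so its translate agrees near the origin with its tangent cone at $(a,b)$. This cone is $\operatorname{gph}\partial q$, where $q\in\mathcal Q$ is half the second epi-derivative of $\varphi$ at $a$ for $b$ [14, Proposition 13.9 and Theorem 13.40]. The last assertion is [8, Lemma 2E.4]. $\square$

From now on, $\xi^k=x^k-x^*$ and $\delta^k=y^k-y^*$. Step 2 says that $c(x^k)+v^k\in N_Y(y^{k+1})$. Under Assumption 2.1, $v^k$ and $\varepsilon_k$ tend to zero. Applying Proposition 2.1 to $\Omega$ and $Y$, we obtain, for $k$ large enough,

$$a^k-H\xi^k-A^T\delta^{k+1}\in N_C(\xi^k),\qquad A\xi^k+v^k+b^k\in N_K(\delta^{k+1}), \tag{4}$$

where $b^k=c(x^k)-c(x^*)-A\xi^k=O(\|\xi^k\|^2)$ and

$$\|a^k\|\le\varepsilon_k+\|\nabla\mathcal L(x^k,y^*)-\nabla\mathcal L(x^*,y^*)-H\xi^k\|+O(\|\xi^k\|\,\|\delta^{k+1}\|). \tag{5}$$

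Part (a) of the next lemma compares the two measures. Parts (b) and (c) are essentially the estimates of [9, 10], which we prove in the form needed here.

**Lemma 2.1** *Let Assumption 2.1 hold. Then, whatever rule generates the nondecreasing sequence $\{\rho_k\}$:*

*(a) $\nu_k=O(\sigma_k)$ and $\sigma_k^2=O(\nu_k)$. If $J_0=\emptyset$, then $\sigma_k=O(\nu_k)$.*

*(b) $\xi^k=O(\sigma_k)$.*

*(c) If $\rho_k\to\infty$, then $\sigma_k=O(\sigma_{k-1}/\rho_k)$ and $\delta^{k+1}=O(\sigma_k)$.*

*Proof.* If $c_i(x^*)<0$, then $y_i^k\to0$, and Step 2 gives $y_i^k=v_i^k=0$ for large $k$. For every $i$ we have $|v_i^k|\le|c_i(x^k)|$. Hence $\sigma_k=O(\|\xi^k\|)$ and, by (5), $a^k=o(\|\xi^k\|)$.

By (3), $\nu_k=O(\sigma_k)$. If $i\in J_1$, then $c_i(x^k)=O(\nu_k)$, because either $i\le m$ or $c_i(x^k)=V_i^k/y_i^{k+1}$ with $y_i^{k+1}\to y_i^*>0$. In particular, $\sigma_k=O(\nu_k)$ if $J_0=\emptyset$. In all cases, the description of $K^\circ$ gives

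$$\operatorname{dist}(A\xi^k,K^\circ)=O(\nu_k+\|\xi^k\|^2).$$

The orthogonality relations contained in (4) give

$$(\xi^k)^TH\xi^k=(\delta^{k+1})^Tv^k+(a^k)^T\xi^k+(\delta^{k+1})^Tb^k=(\delta^{k+1})^Tv^k+o(\|\xi^k\|^2). \tag{6}$$

By Assumption 2.1(b) and the compactness of the unit sphere, there exist $\kappa,M>0$ such that $2\kappa\|\xi\|^2\le\xi^TH\xi+M\|\xi\|\operatorname{dist}(A\xi,K^\circ)$ for all $\xi\in C$. Therefore, for large $k$,

$$\kappa\|\xi^k\|^2\le(\delta^{k+1})^Tv^k+O(\nu_k\|\xi^k\|). \tag{7}$$

Now, $v_i^k=O(\nu_k)$ for $i\in J_1$, whereas $\delta_i^{k+1}v_i^k=-V_i^k$ for $i\notin J_1$. Thus, the right-hand side of (7) is $O(\nu_k)$. Since $\sigma_k=O(\|\xi^k\|)$, part (a) follows.

Let $d^k$ be the projection of $\delta^k$ onto the polyhedral cone $\Lambda=\{d\in K\mid -A^Td\in C^\circ\}$. Then $d^k\to0$. By (4), $\delta^{k+1}\in K$ and the distance from $-A^T\delta^{k+1}$ to $C^\circ$ is $O(\|\xi^k\|)$. So, Hoffman's error bound for linear systems [11] gives

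$$\delta^{k+1}-d^{k+1}=O(\|\xi^k\|). \tag{8}$$

For every $d\in\Lambda$, (4) implies that $d^TA\xi^k\ge0$ and $d^T(A\xi^k+v^k+b^k)\le0$. Hence

$$d^Tv^k\le\|d\|\,\|b^k\|\quad\text{for all } d\in\Lambda. \tag{9}$$

By (8) and (9), $(\delta^{k+1})^Tv^k\le O(\sigma_k\|\xi^k\|)+o(\|\xi^k\|^2)$. Substituting this into (7) and using $\nu_k=O(\sigma_k)$, we obtain (b).

Finally, by (6), (8), (9), and (b),

$$\rho_k\sigma_k^2=(\delta^k-d^k)^Tv^k+(d^k)^Tv^k-(\delta^{k+1})^Tv^k\le O(\sigma_{k-1}\sigma_k)+O(\sigma_k^2).$$

If $\rho_k\to\infty$, this gives $\rho_k\sigma_k=O(\sigma_{k-1})$. Consequently,

$$\|\delta^{k+1}\|\le\sum_{j>k}\rho_j\sigma_j=O\Big(\sum_{j\ge k}\sigma_j\Big)=O(\sigma_k).\qquad\square$$

Lemma 2.1(c) contains the known theorem on the classical test: if $\rho_k$ tended to infinity, that test would be satisfied for all large $k$, which is a contradiction. By Lemma 2.1(a), the same argument applies to (2) under strict complementarity. The rest of the paper concerns the case in which $J_0$ may be nonempty.

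## 3 Results under convexity

When $H$ is positive semidefinite, (4) will turn out to be a perturbed proximal point iteration for a function in $\mathcal Q$. We will expand such an iteration in terms of the sequences

$$\pi_k(\alpha)=\prod_{j=1}^{k-1}\frac1{1+\rho_j\alpha},\qquad\alpha>0.$$

The proof follows the classical pattern of inverse iteration and deflation. The monotonicity of the Rayleigh quotient, used in its first part, is known for exact iterations on homogeneous convex functions; see [6, 12]. Here we must allow for perturbations and unbounded steps, and we need all the terms that lie above the perturbation level.

**Lemma 3.1** *Let $q\in\mathcal Q$, let $\{\rho_k\}$ be positive and nondecreasing, and let $e_k\ge0$ satisfy $\rho_ke_{k+1}=o(e_k)$. Assume that $w^k\to0$, $r^k=O(e_k)$, and*

$$\frac{w^k+r^k-w^{k+1}}{\rho_k}\in\partial q(w^{k+1}) \tag{10}$$

*for $k$ large enough. Then, there exist an integer $\ell\ge0$, numbers $0<\alpha_1<\dots<\alpha_\ell$, and vectors $z_1,\dots,z_\ell$ such that*

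$$w^k=\sum_{j=1}^\ell\pi_k(\alpha_j)z_j+O(e_k). \tag{11}$$

*Proof.* We use induction on the dimension of the space, dimension zero being trivial. After multiplying $e_k$ by a constant, we may assume that $\|r^k\|\le e_k$ for large $k$. If $\|w^k\|\le2e_k$ for all large $k$, then (11) holds with $\ell=0$. Assume, therefore, that $\|w^k\|>2e_k$ infinitely often.

By homogeneity, $G=\operatorname{gph}\partial q$ is a closed cone and Euler's identity $v^Tw=2q(w)$ holds for $(w,v)\in G$. Since $q$ has finitely many pieces, there exists $\bar R$ such that $2q(w)\le\bar R\|w\|^2$ on $\operatorname{dom}q$.

*Part 1: the Rayleigh quotients converge.* Define $n_k(w)=(\|w\|^2+2\rho_kq(w))^{1/2}$. By (10), $w^k+r^k$ is a subgradient of $\frac12n_k^2$ at $w^{k+1}$. Also, $w^k\in\operatorname{dom}q$ for large $k$. Hence

$$(w^k+r^k)^Tw^{k+1}=n_k(w^{k+1})^2,\qquad (w^k+r^k)^Tw^k\le n_k(w^{k+1})\,n_k(w^k). \tag{12}$$

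The equality is Euler's identity. The inequality follows from the subgradient inequality at $tw^k$, optimized over $t>0$.

If $k$ is large and $\|w^k\|>2e_k$, then (12) gives $\|w^k\|\le2(1+\rho_k\bar R)\|w^{k+1}\|$. Moreover, $(1+\rho_k\bar R)e_{k+1}\le e_k/4$ for large $k$. It follows inductively that, from some index on, $w^k\ne0$ and the numbers $\omega_k=e_k/\|w^k\|$ satisfy

$$\omega_k<1/2,\qquad \omega_{k+1}\le\omega_k/2.$$

For these indices, define

$$u^k=\frac{w^k}{\|w^k\|},\qquad s^k=\frac{w^k+r^k}{\|w^k\|},\qquad \theta_k=\frac{\|w^k\|}{\|w^{k+1}\|},\qquad R_k=2q(u^k).$$

Then $\|s^k-u^k\|\le\omega_k$, and (12) implies that

$$\theta_k(s^k)^Tu^{k+1}=1+\rho_kR_{k+1} \tag{13}$$

and

$$\frac{1+\rho_kR_{k+1}}{1+\omega_k}\le\theta_k\le\frac{\sqrt{(1+\rho_kR_{k+1})(1+\rho_kR_k)}}{1-\omega_k}. \tag{14}$$

Comparing the two ends of (14), we obtain $1+\rho_kR_{k+1}\le(1+O(\omega_k))(1+\rho_kR_k)$. Dividing by $\rho_k\ge\rho_1$ gives $R_{k+1}\le R_k+O(\omega_k)$. Thus, $R_k$ converges to some $\alpha\ge0$, and $R_k\ge\alpha-O(\omega_k)$. Fix a limit point $u$ of $\{u^k\}$.

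*Part 2: $\alpha>0$ and $\alpha u\in\partial q(u)$.* Suppose that $\alpha=0$. By lower semicontinuity, $q(tu)=0$ for all $t>0$. Letting $t\to\infty$ in the subgradient inequality, we see that $u^Tv\le0$ for all $(w,v)\in G$. So, by (10), $u^Tw^{k+1}\ge u^Tw^k-e_k$. Choose a large $k$ such that $u^Tu^k\ge1/2$ and $\sum_{j\ge k}e_j\le2e_k\le\|w^k\|/4$. Then $u^Tw^j\ge\|w^k\|/4$ for all $j\ge k$, which contradicts $w^j\to0$.

Since $\alpha>0$, it follows from (14) and Part 1 that

$$\frac{\theta_k}{1+\rho_k\alpha}\to1\qquad\text{and}\qquad\frac{\theta_k}{1+\rho_k\alpha}\ge1-O(\omega_k). \tag{15}$$

By (13), $(s^k)^Tu^{k+1}\to1$. Dividing (10) by $\|w^{k+1}\|$ shows that $\zeta^k=(\theta_ks^k-u^{k+1})/\rho_k$ belongs to $\partial q(u^{k+1})$. Therefore,

$$(u^{k+1},\zeta^k)\in G,\qquad u^{k+1}-u^k\to0,\qquad \zeta^k-\alpha u^k\to0. \tag{16}$$

As $G$ is closed, $\bar z=(u,\alpha u)$ belongs to $G$.

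*Part 3: the structure of $G$ near $\bar z$.* Let $\tilde q\in\mathcal Q$ be the function that Proposition 2.1 associates with $q$ and $\bar z$, and let $\tilde G=\operatorname{gph}\partial\tilde q$. Take $z\in\tilde G$ and $t\in\mathbb R$. For small $\eta>0$, the point $\bar z+\eta z/(1+\eta t)$ lies in $G$. Multiplying by $1+\eta t$, we see that $\bar z+\eta(z+t\bar z)\in G$. Hence $z+t\bar z\in\tilde G$. We have proved that

$$\tilde G+\mathbb R\bar z=\tilde G. \tag{17}$$

In particular, $G$ and $\tilde G$ coincide near $\bar z$. If $(w,v)\in\tilde G$, then (17), Euler's identity, and the subgradient inequality give

$$\tfrac12(v+t\alpha u)^T(w+tu)=\tilde q(w+tu)\ge\tfrac12v^Tw+t\,u^Tv$$

for all $t\in\mathbb R$. The terms of first order in $t$ must agree, so

$$u^Tv=\alpha\,u^Tw\quad\text{for all }(w,v)\in\tilde G. \tag{18}$$

*Part 4: the iteration remains in $\tilde G$.* By (16), there exists $\eta\in(0,1/2)$ such that $(u^{k+1},\zeta^k)\in\tilde G$ whenever $k$ is large and $u^Tu^k\ge1-\eta$. For such $k$, (10) holds with $\tilde q$ in place of $q$, and (18) gives

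$$(1+\rho_k\alpha)\,u^Tw^{k+1}=u^Tw^k+u^Tr^k. \tag{19}$$

By (15), there is a constant $M$ such that, for these indices,

$$u^Tu^{k+1}=\frac{\theta_k}{1+\rho_k\alpha}\,u^Ts^k\ge u^Tu^k-M\omega_k.$$

Choose a large $k_0$ with $u^Tu^{k_0}\ge1-\eta/2$ and $M\sum_{k\ge k_0}\omega_k\le\eta/2$. By induction, $u^Tu^k\ge1-\eta$ for all $k\ge k_0$. Thus, both (19) and the version of (10) with $\tilde q$ hold for all $k\ge k_0$.

*Part 5: deflation.* By (19), the $k$-th increment of the sequence $u^Tw^k/\pi_k(\alpha)$ is at most $e_k/\pi_k(\alpha)$ in absolute value. Moreover, $e_{k+1}/\pi_{k+1}(\alpha)=o(e_k/\pi_k(\alpha))$. So, that sequence has a limit $t^*$ and

$$u^Tw^k=t^*\pi_k(\alpha)+O(e_k). \tag{20}$$

Let $\Pi$ be the orthogonal projection onto $u^\perp$. If $(w,v)\in\tilde G$, then (17) and (18) show that

$$(\Pi w,\Pi v)=(w,v)-(u^Tw)\bar z\in\tilde G.$$

Hence $\Pi w^k$ and $\Pi r^k$ satisfy the hypotheses of the lemma for the restriction of $\tilde q$ to $u^\perp$, which belongs to $\mathcal Q$. By the inductive hypothesis, $\Pi w^k$ has an expansion of the form (11). Adding $(u^Tw^k)u$, using (20), and collecting terms, we obtain (11) for $w^k$. $\square$

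The next lemma says that an expansion of the multipliers excludes jumps of the product measure, provided that the remainder is dominated by that measure.

**Lemma 3.2** *Assume that $\rho_k\to\infty$ and that $\bar y^k=y^k$ for large $k$. Suppose that, for some $y^*$, the sequence $\delta^k=y^k-y^*$ has an expansion of the form (11), where $\rho_ke_{k+1}=o(e_k)$ and $e_k=O(\nu_{k-1})$. Then $\nu_k=o(\nu_{k-1})$.*

*Proof.* Fix an index $i$. It suffices to show that the corresponding quantities in (3) are $o(\nu_{k-1})$.

If the $i$-th components of $z_1,\dots,z_\ell$ all vanish, then $v_i^k=(\delta_i^k-\delta_i^{k+1})/\rho_k=O(e_k/\rho_k)=o(\nu_{k-1})$. This is enough, since $\{y^k\}$ is bounded.

Otherwise, let $j$ be the first index with $(z_j)_i\ne0$. We have $e_k=o(\pi_k(\alpha_j))$, and $\pi_k(\alpha)=o(\pi_k(\alpha_j))$ for all $\alpha>\alpha_j$. Therefore, $\delta_i^k=(z_j)_i\,\pi_k(\alpha_j)(1+o(1))$. So, the ratio $\delta_i^{k+1}/\delta_i^k$ is eventually positive and tends to zero, and $v_i^k=(1+o(1))\delta_i^k/\rho_k$.

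Since $\rho_{k-1}\le\rho_k$, the ratio $v_i^k/v_i^{k-1}$ is also eventually positive and tends to zero. Finally, $y_i^{k+1}/y_i^k$ tends to $1$ if $y_i^*\ne0$ and to $0$ if $y_i^*=0$. Thus, each quantity in (3) is its value at iteration $k-1$ multiplied by a factor that tends to zero. $\square$

We can now prove the main result. It requires neither strict complementarity nor uniqueness of the multiplier. The hypothesis on $H$ holds, in particular, when $f$ and the $g_i$ are convex and $h$ is affine.

**Theorem 3.1** *Let $\{x^k\}$ be generated by Algorithm 2.1 under Assumption 2.1. Suppose that*

*(i) $H$ is positive semidefinite;*

*(ii) the second derivatives of $f$, $h$, and $g$ are Lipschitz continuous near $x^*$;*

*(iii) $\varepsilon_k=O(\sigma_k^2)$.*

*Then, the sequence $\{\rho_k\}$ is bounded.*

*Proof.* Suppose that $\rho_k\to\infty$ and define $e_k=\sigma_{k-1}^2$. By Lemma 2.1,

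$$\rho_ke_{k+1}=O(e_k/\rho_k)=o(e_k)\qquad\text{and}\qquad e_k=O(\nu_{k-1}). \tag{21}$$

By (5), (ii), (iii), and Lemma 2.1(b,c), both $a^k$ and $b^k$ are $O(\sigma_k^2)=O(e_{k+1})$.

Define

$$q(\delta)=\sup_{\xi\in C}\left\{-\delta^TA\xi-\tfrac12\xi^TH\xi\right\}\ \text{ if }\delta\in K,\qquad q(\delta)=\infty\ \text{ otherwise.}$$

By (i), $q$ is convex PLQ [14, Theorem 11.14 and Exercise 10.22] and $q(0)=0$. It is nonnegative and positively homogeneous of degree two, so $q\in\mathcal Q$. Suppose that

$$-H\xi-A^T\delta\in N_C(\xi)\qquad\text{and}\qquad A\xi+v\in N_K(\delta). \tag{22}$$

Then, by (i), $\xi$ attains the supremum that defines $q(\delta)$. So, for all $\delta'\in K$,

$$q(\delta')\ge q(\delta)-(\delta'-\delta)^TA\xi\ge q(\delta)+v^T(\delta'-\delta).$$

Thus, (22) implies that $v\in\partial q(\delta)$.

The set of vectors $(\xi,\delta,v,a,b)$ that satisfy the inclusions (4) is a finite union of polyhedral cones. Each of them contains the origin, and so it meets the subspace $a=0$, $b=0$. Applying Hoffman's bound to each cone, we find that $(\xi^k,\delta^{k+1},v^k)$ is at distance $O(\|a^k\|+\|b^k\|)$ from a solution of (22). Hence there exist $w^{k+1}$ and $\hat v^k\in\partial q(w^{k+1})$ such that

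$$w^{k+1}-\delta^{k+1}=O(e_{k+1}),\qquad \hat v^k-v^k=O(e_{k+1}).$$

Define $r^k=w^{k+1}+\rho_k\hat v^k-w^k$, so that (10) holds. Since $\delta^k=\delta^{k+1}+\rho_kv^k$, it follows from (21) that

$$r^k=(w^{k+1}-\delta^{k+1})+\rho_k(\hat v^k-v^k)-(w^k-\delta^k)=O(e_k).$$

By Lemma 3.1, $w^k$ has an expansion of the form (11), and therefore so does $\delta^k$. By (21) and Lemma 3.2, $\nu_k=o(\nu_{k-1})$. Then (2) holds for all large $k$, which contradicts $\rho_k\to\infty$. $\square$

For convex quadratic problems with exactly solved subproblems there is no remainder to be dominated, and the second-order condition is not needed.

**Theorem 3.2** *Assume that $f$ is convex quadratic or linear, that $h$ and $g$ are affine, and that (1) has a solution. Let $\{x^k\}$ be generated by Algorithm 2.1, with $\varepsilon_k=0$ and $\bar y^k=y^k$ for $k$ large enough. Then, the sequence $\{\rho_k\}$ is bounded.*

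*Proof.* Define $\varphi(y)=-\inf_{x\in\Omega}\mathcal L(x,y)$ for $y\in Y$ and $\varphi(y)=\infty$ otherwise. This function is convex PLQ. It has a minimizer, because a solvable quadratic problem has Lagrange multipliers. For large $k$, the multipliers follow the proximal point iteration $v^k\in\partial\varphi(y^{k+1})$, and so they converge to a minimizer $y^*$ of $\varphi$ [13].

Proposition 2.1, applied at $(y^*,0)$, gives $q\in\mathcal Q$ such that $v^k\in\partial q(\delta^{k+1})$ for large $k$. If $\rho_k\to\infty$, Lemmas 3.1 and 3.2 with $e_k=0$ give $\nu_k=o(\nu_{k-1})$, which is again a contradiction. $\square$

## 4 Counter-Examples

We will show that each of the hypotheses (i), (ii), and (iii) of Theorem 3.1 is needed, even when the other two hold. In all the examples, $\Omega=\mathbb R^n$, $c(x)=-x$, $x^*=0$, and $y^*=0$. In particular, the gradients of the constraints are linearly independent, and $\varepsilon_k=\|\nabla f(x^k)-y^{k+1}\|$.

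### 4.1 Nonconvex quadratic problems

Consider the problem

$$\text{Minimize }\tfrac12x^TQx\ \text{ subject to }-x\le0,\qquad Q=\begin{pmatrix}1&4&1\\4&1&-1\\1&-1&2\end{pmatrix}. \tag{23}$$

The form $x^TQx=x_1^2+(x_2-x_3)^2+x_3^2+8x_1x_2+2x_1x_3$ is positive for all nonzero $x\ge0$. So, the origin is the unique global minimizer and satisfies the second-order sufficient condition. The next theorem shows that no choice of $\tau$ and $\gamma$ makes the product test reliable on this problem.

**Theorem 4.1** *Given $\mu_{\max}>0$, there exist $\bar\rho>0$ and an open set $U\subseteq B$, whose closure contains the origin, with the following property. Apply Algorithm 2.1 to (23) with any $\tau\in(0,1)$, $\gamma>1$, $\rho_1\ge\bar\rho$, and $\bar\mu^1\in U$, taking $x^k$ as a global minimizer of the subproblem. Then, Assumption 2.1 holds and $\nu_k/\nu_{k-1}\to\infty$ along the even indices. In particular, $\rho_k\to\infty$.*

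*Proof.* By compactness of the unit sphere, there exists $\kappa>0$ such that

$$x^TQx+\rho\|(-x)_+\|^2\ge\kappa\|x\|^2 \tag{24}$$

for all $x$ and all large $\rho$. So, for $\mu\ge0$ and large $\rho$, the function $L_\rho(\cdot,\mu)$ has a global minimizer $x$. This point and the updated multiplier $\mu^+$ satisfy

$$Qx=\mu^+=(\mu-\rho x)_+. \tag{25}$$

Write $S=\mu_1+\mu_2$ and $D=\mu_1-\mu_2$, and define $S^+$ and $D^+$ analogously. We claim that there exist $\eta\in(0,1)$ and $\bar\rho\ge40$ such that, if $\rho\ge\bar\rho$ and $\max\{|D|,\mu_3\}<\eta S$, then every solution of (25) satisfies

$$x_1>0,\quad x_2>0,\quad \mu_1^+>0,\quad \mu_2^+>0. \tag{26}$$

Otherwise, by homogeneity, (26) fails along a sequence of solutions with $\rho\to\infty$ and $\mu\to\hat\mu=(1,1,0)^T$. The vectors $X=\rho x$ satisfy $QX=\rho(\mu-X)_+$. By (24),

$$\kappa\|X\|^2\le X^TQX+\rho\|(\mu-X)_+\|^2=\mu^TQX,$$

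so they are bounded. A limit point $\hat X$ satisfies $\hat X\ge\hat\mu$, $Q\hat X\ge0$, and $(Q\hat X)_i=0$ whenever $\hat X_i>\hat\mu_i$. Clearly $(Q\hat X)_1>0$, so $\hat X_1=1$. If $(Q\hat X)_2=0$, then $\hat X_3=4+\hat X_2>0$ and $(Q\hat X)_3=9+\hat X_2>0$, which is impossible. Thus, the first two components of $\hat X$ and $Q\hat X$ are positive, and (26) holds along a subsequence. This contradiction proves the claim. We take $\bar\rho$ large enough for (24) to hold as well.

Under (26), and with $d=x_1-x_2$, the system (25) reads

$$S^+=5(x_1+x_2)=\frac{5S}{\rho+5},\qquad D^+=2x_3-3d=D-\rho d,\qquad \mu_3^+=d+2x_3=(\mu_3-\rho x_3)_+.$$

Eliminating $d$, we get

$$\frac{D+2(\rho-4)x_3}{\rho-3}=(\mu_3-\rho x_3)_+.$$

The left-hand side is increasing in $x_3$ and the right-hand side is nonincreasing, so the solution is unique. Substitution verifies the following formulae, where $\Delta=\rho^2-\rho-8$.

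*Case I.* If $D<0$ and $\mu_3<|D|/2$, then

$$x_3=\frac{|D|}{2(\rho-4)},\qquad D^+=\frac{4|D|}{\rho-4},\qquad \mu_3^+=0.$$

*Case II.* If $D>0$ and $\mu_3=0$, then

$$x_3=-\frac D\Delta,\qquad D^+=-\frac{(3\rho+8)D}{\Delta},\qquad \mu_3^+=\frac{\rho D}\Delta.$$

Each case leads to the other. In both cases, since $\rho\ge40$,

$$\frac3\rho\le\frac{|D^+|}{|D|}\le\frac5{\rho+5}=\frac{S^+}S. \tag{27}$$

Define $U=\{\mu\mid 0<-D<\eta S,\ 0<\mu_3<|D|/2,\ S<\mu_{\max}\}$, and let $S_k$ and $D_k$ correspond to $\bar\mu^k$. By (27) and induction, the hypotheses of the claim hold at every iteration, the multipliers remain in $B$, Case I occurs for odd $k$, and Case II occurs for even $k$. The formulae show that $x^k\to0$ and $\mu^k\to0$. So, Assumption 2.1 holds.

Let $k$ be even. Then $x^{k-1}$ is feasible and $\mu_3^k=0$, so

$$0<\nu_{k-1}=\|V^{k-1}\|\le S_k(x_1^{k-1}+x_2^{k-1})\le S_k^2.$$

On the other hand, $\nu_k\ge-x_3^k\ge D_k/\rho_k^2$. Hence $\nu_k/\nu_{k-1}\ge W_k$, where $W_k=|D_k|/(\rho_kS_k)^2$. By (27), for every $k$,

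$$\frac{W_{k+1}}{W_k}\ge\frac{3\rho_k}{25}\left(\frac{\rho_k}{\rho_{k+1}}\right)^2.$$

The right-hand side exceeds $2$ for large $k$, both if $\rho_k$ is eventually constant and if $\rho_k\to\infty$. Therefore, $W_k\to\infty$. $\square$

The convergence part of this proof is valid for any penalty parameters $\rho_k\ge\bar\rho$. So, by Lemma 2.1(c), the classical test keeps the penalty parameters bounded from the same initial data.

The remaining examples have two variables and share the sequences

$$\rho_{2j-1}=\rho_{2j}=\gamma^{j-1}\rho_1\quad(j\ge1),\qquad t_k=\frac{t_{k-1}}{1+\rho_k}\quad(k\ge1), \tag{28}$$

where $t_0>0$ will be small. Step 3 generates these penalty parameters if (2) fails for even $k$ and holds for odd $k\ge3$.

The first of these examples shows that even the strong second-order sufficient condition, together with strongly convex subproblems, cannot replace (i). Consider

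$$\text{Minimize }\tfrac12x^TQx\ \text{ subject to }-x_1=0,\ \ -x_2\le0,\qquad Q=\frac15\begin{pmatrix}-3&4\\4&3\end{pmatrix}. \tag{29}$$

The matrix $Q$ is positive definite on the whole line $x_1=0$, and $L_\rho(\cdot,y)$ is strongly convex for $\rho\ge2$. The restriction on $\tau$ below admits, for instance, $\tau=0.5$ and $\gamma=10$.

**Theorem 4.2** *Assume that $\tau<(\gamma-1)/(\gamma+1)$, $\rho_1\ge\max\{2,1/\tau\}$, and $\lambda_{\min}<0<\lambda_{\max}$. There exist arbitrarily small initial multipliers for which Algorithm 2.1, applied to (29) with $\varepsilon_k=0$, satisfies Assumption 2.1 and generates the unbounded penalty parameters (28).*

*Proof.* Let $u=(1,2)^T$ and $w=(1,-1/2)^T$, so that $Qu=u$ and $Qw=-w$. With the sequences (28), define, for $k\ge0$,

$$\theta_k=\prod_{j>k}\frac{\rho_j-1}{\rho_j+1}\in(0,1),\qquad x^k=t_k\left(u+(-1)^k\theta_kw\right),\qquad y^{k+1}=t_k\left(u-(-1)^k\theta_kw\right).$$

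Take $t_0\le1/(2\gamma)$ so small that all the $y^k$ lie in $B$, and set $\bar y^1=y^1$. For $k\ge1$ we have $Qx^k=y^{k+1}=y^k-\rho_kx^k$, and the second components of $x^k$ and $y^{k+1}$ are positive. Thus, Steps 1 and 2 are fulfilled with $\varepsilon_k=0$, and both sequences tend to zero.

It remains to check Step 3. We have $g(x^k)<0$ and $|V^k|\le4t_k^2$. Since $t_k(1+\rho_{k+1})\le\gamma t_0\le1/2$,

$$|h(x^k)|\ge t_k(1-\theta_k)\ge\frac{2t_k}{1+\rho_{k+1}}\ge4t_k^2.$$

Hence $\nu_k=t_k(1+(-1)^k\theta_k)$. For odd $k\ge3$, this gives $\nu_k/\nu_{k-1}\le1/(1+\rho_k)\le\tau$.

For even $k$, a direct calculation gives $\nu_{k-1}/\nu_k=1+\rho_k\psi(\theta_k)$, where $\psi(\theta)=(1-\theta)/(1+\theta)$. For $\theta,\theta'\in(0,1]$,

$$\psi(\theta\theta')=\frac{\psi(\theta)+\psi(\theta')}{1+\psi(\theta)\psi(\theta')}\le\psi(\theta)+\psi(\theta'),$$

and $\psi((\rho-1)/(\rho+1))=1/\rho$. Therefore,

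$$\frac{\nu_{k-1}}{\nu_k}\le1+\rho_k\sum_{j>k}\frac1{\rho_j}=\frac{\gamma+1}{\gamma-1}<\frac1\tau,$$

and (2) fails. $\square$

### 4.2 Strongly convex problems

A single construction shows that the smoothness required in (ii) and the exponent in (iii) are sharp.

**Theorem 4.3** *Let $\tau\in(0,1)$, $\gamma>1$, $\mu_{\max}>0$, and $\rho_1\ge1/\tau$. Consider the minimization of $f:\mathbb R^2\to\mathbb R$ subject to $-x\le0$. In each of the following situations, there is a run of Algorithm 2.1 that satisfies Assumption 2.1 and generates the unbounded penalty parameters (28).*

*(a) The function $f$ is $\frac12\|x\|^2$, and $\varepsilon_k=O(\sigma_k^{1+\beta})$ for every $\beta\in(0,1)$.*

*(b) The function $f$ is a suitable strongly convex function, depending on the parameters, whose Hessian is Hölder continuous with every exponent $\beta\in(0,1)$, and $\varepsilon_k=0$ for all $k$.*

*Proof.* With the sequences (28), define $\bar\mu^1=\mu^1=(t_0,0)^T$, $x^1=\mu^2=(t_1,0)^T$, and

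$$\begin{aligned}
x^k&=(t_k,-t_{k-1}^2)^T, & \mu^{k+1}&=(t_k,\rho_kt_{k-1}^2)^T &&\text{for even } k,\\
x^k&=(t_k,t_{k-2}^2)^T, & \mu^{k+1}&=(t_k,0)^T &&\text{for odd } k\ge3.
\end{aligned}$$

Then $\mu^{k+1}=(\mu^k-\rho_kx^k)_+$ for all $k$. Moreover, $\nu_k=t_k^2$ for odd $k$, and $\nu_k\ge t_{k-1}^2=\nu_{k-1}$ for even $k$. So, (2) fails for even $k$. For odd $k\ge3$ it holds, because $t_k^2\le\tau t_{k-2}^2\le\tau\nu_{k-1}$.

Define $b_k=\mu_2^{k+1}-x_2^k$ and $M_k=(1+\rho_k)^4$. The numbers $|b_k|$, $|x_2^k|$, and $\mu_2^{k+1}$ are at most $M_kt_k^2$. Since $M_{k+1}/M_k\le\gamma^4$ and $t_{k+1}/t_k\to0$,

$$\sum_{k\ge1}M_kt_k^{\,r}<\infty\quad\text{for every }r>0. \tag{30}$$

For $r=1$, this sum is proportional to $t_0$. So, $x^k$ and $\mu^k$ tend to zero and, if $t_0$ is small, $\mu^k\in B$ and $|x_2^k|<t_k/8$ for all $k$.

If $f(x)=\frac12\|x\|^2$, then $\varepsilon_k=|b_k|\le(M_kt_k^{1-\beta})\,t_k^{1+\beta}$. Since $\sigma_k\ge v_1^k=t_k$, part (a) follows from (30).

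To prove (b), let $\chi:\mathbb R^2\to\mathbb R$ be infinitely differentiable, with $\chi(w)=w_2$ for $\|w\|\le1/8$ and $\chi(w)=0$ for $\|w\|\ge1/4$. Define

$$f(x)=\frac12\|x\|^2+\sum_{k\ge1}b_kt_k\,\chi\!\left(\frac{x-(t_k,0)^T}{t_k}\right).$$

The terms of the series have disjoint supports, because $t_{k+1}\le t_k/2$, and each of them vanishes near the origin. For $j=0,1,2,3$, the derivatives of order $j$ of the $k$-th term are bounded by $M_kt_k^{3-j}$ times a constant that depends only on $\chi$. So, the $\beta$-Hölder seminorm of its Hessian is $O(M_kt_k^{1-\beta})$.

By (30), $f$ is twice continuously differentiable, $\nabla f(0)=0$, and $\nabla^2f$ is Hölder continuous with every exponent $\beta\in(0,1)$. If $t_0$ is small, the eigenvalues of $\nabla^2f(x)$ are at least $1/2$ for all $x$. Finally, $\nabla f(x^k)=x^k+(0,b_k)^T=\mu^{k+1}$. Thus, $\varepsilon_k=0$ and $x^k$ is the unique minimizer of the $k$-th subproblem. $\square$

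## 5 A modified test

In all the counter-examples, the test fails because $\nu_{k-1}$ is exceptionally small. This can be avoided, without abandoning products, by comparing $\nu_k$ with a target that cannot fall too quickly. Targets with a prescribed rate of decrease were used by Conn, Gould, and Toint [7]. Consider replacing (2) with

$$\nu_k\le\max_{1\le j<k}\tau^{k-j}\nu_j. \tag{31}$$

If $T_k$ denotes the right-hand side, then $T_{k+1}=\tau\max\{T_k,\nu_k\}$, so only one number has to be stored.

**Theorem 5.1** *Let $\{x^k\}$ be generated by Algorithm 2.1 with (31) in place of (2).*

*(a) If $\{\rho_k\}$ is bounded, then $\nu_k\to0$.*

*(b) If Assumption 2.1 holds, then $\{\rho_k\}$ is bounded.*

*Proof.* If $\{\rho_k\}$ is bounded, then $\nu_k\le T_k$ and $T_{k+1}=\tau T_k$ for large $k$. This proves (a).

Suppose that Assumption 2.1 holds and $\rho_k\to\infty$. The test fails at some iteration $j$, so $\nu_j>0$. By Lemma 2.1, $\sigma_k=o(\sigma_{k-1})$, and hence $\nu_k=O(\sigma_k)=o(\tau^k)$. Then $\nu_k\le\tau^{k-j}\nu_j$ for all large $k$, which contradicts $\rho_k\to\infty$. $\square$

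Part (a) is the property of Step 3 on which the analysis of feasible and infeasible limit points in [5] relies. Part (b) gives the product form the same boundedness guarantee as the classical test.

## 6 Final Remarks

The product test and the classical test support the same global convergence theory, but they behave differently at solutions without strict complementarity. Under Assumption 2.1, the classical test always keeps the penalty parameters bounded. The product test does so under the additional hypotheses of Theorem 3.1, and it may fail when any one of them is removed. The role of Lipschitz continuous Hessians has a simple explanation: the product measure may be as small as the square of the error, so the test is sensitive to terms that a first-order analysis neglects.

The growth of the penalty parameters is slow relative to the accuracy obtained. If Assumption 2.1 holds and $\rho_k\to\infty$, Lemma 2.1(c) and the inequality $\rho_k\le\gamma\rho_{k-1}$ imply that $\rho_k\sigma_k^{\,r}\to0$ for every $r>0$. This is consistent with the absence of visible differences in the experiments of [5].

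We have not determined whether hypothesis (iii) of Theorem 3.1 can be replaced by $\varepsilon_k=o(\nu_k)$. The run in Theorem 4.3(a) does not satisfy this condition. The test (31) needs only the tolerance $\varepsilon_k=o(\sigma_k)$.
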